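\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ksd}{\mathbb{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MMD}{\mathrm{MMD}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Goodness-of-Fit Testing Can Be Exponentially Easier\\ than Sampling, but Not by Perturbation}
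\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodness-of-fit tests based on Stein discrepancies are meant for targets that can be evaluated up to a constant but cannot be sampled. They are blind to the weights of well-separated modes, and one remedy is to perturb the data with a Markov chain that moves between the modes. We ask whether a test that is valid for every target can avoid blindness at a lower cost than sampling. For perturbation tests the answer is no, up to polynomial factors. In general the answer is yes, by an exponential margin. We give a polynomial-time test that controls the Type-I error for every unnormalised density on $\bbR^d$, and a family of mixtures on which it matches, against all alternatives, a test that is told the target. Sampling from these mixtures requires $2^{\Omega(d)}$ density evaluations. On the same family, every bounded statistic with mean zero under the null needs $2^{\Omega(d)}$ observations or evaluations to detect wrong mixing weights. This covers kernelized Stein discrepancies, whatever the operator or perturbation, and all tests of exact size. The new test certifies missing mass through an expansion inequality in place of a Stein identity.
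\end{abstract}

\section{Introduction}

A goodness-of-fit (GOF) test uses independent observations from a \emph{candidate} distribution $Q$ to decide whether $Q$ equals a \emph{target} $P$. For posteriors and energy-based models, $P$ is known only through an unnormalised density $p^*$, and sampling from it may be out of reach. Tests based on the kernelized Stein discrepancy (KSD) were designed for this setting \citep{liu2016,chwialkowski2016}. They rest on a Stein identity
\begin{equation}\label{eq:stein}
  \bbE_{x\sim P}[\calA_p f(x)]=0,
\end{equation}
which holds for a wide range of targets at once and does not involve the normalising constant \citep{gorham2015}. Much of their appeal lies in the prospect of testing a model that one cannot simulate.

However, KSD is blind to the mixing weights of well-separated modes \citep{gorham2019,wenliang2020}. \citet{liu2023} showed that the power of the test can then fall to its level. They restored power in experiments by perturbing the observations with $P$-invariant Markov kernels. Their method first locates the modes and then runs a chain that jumps between them, which is also how one would sample from $P$. They ask for perturbations that work in higher dimensions and for more general targets. Behind this request lies a more basic question.
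\begin{quote}
\emph{Can a test that is valid for every target avoid blindness at a lower cost than sampling?}
\end{quote}

\paragraph{Contributions}
We answer this question with cost measured by the number of evaluations of $p^*$. First, we determine how far perturbation can go. If a valid perturbation test detects all missing mass, then its own transitions sample from $P$ with polynomial overhead. Conversely, whenever a reversible chain mixes, a perturbed KSD built from it dominates the maximum mean discrepancy (MMD), with a constant free of the dimension and the mode separation.

Our main result, Theorem~\ref{thm:main}, is that general tests can do exponentially better. We construct a polynomial-time test with finite-sample validity for every unnormalised density, and a family of mixtures on which this test loses nothing from not knowing the target. No algorithm can sample from the family with $2^{d/100}$ evaluations. Moreover, no bounded statistic that has mean zero under the null, as in \eqref{eq:stein}, can detect certain wrong mixing weights with $2^{d/100}$ observations and evaluations. On these targets, therefore, blindness can be removed efficiently, but not by a better Stein operator, kernel or perturbation. To our knowledge, neither separation was known. The targets are built for the purpose of the proof.

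\paragraph{Outline}
Section~\ref{sec:background} sets up the model and Section~\ref{sec:perturbation} treats perturbation. Section~\ref{sec:main} states the main theorem and describes the test, and Section~\ref{sec:family} constructs the targets. Section~\ref{sec:related} covers related work and Section~\ref{sec:discussion} concludes. Proofs are in the appendices.

\paragraph{Notation}
An \emph{unnormalised density} is a measurable $p^*:\bbR^d\to[0,\infty)$ with $Z:=\int p^*\in(0,\infty)$. It defines the target $P$, with density $p=p^*/Z$ and, where it exists, score $s_p=\nabla\log p$. We identify distributions with their densities. We write $P_A=P(\cdot\mid A)$, $[n]=\{1,\dots,n\}$, and $\calK Q=\int\calK(x,\cdot)\,Q(dx)$ for a Markov kernel $\calK$. Total variation distance $\TV$ takes values in $[0,1]$. The constants in $O(\cdot)$ are absolute.

\section{Black-Box Goodness-of-Fit Tests}\label{sec:background}

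A \emph{statistic} is a randomised algorithm that receives $x_1,\dots,x_n$, makes at most $T$ adaptive \emph{queries} to $p^*$, and returns a number $h(x_1,\dots,x_n;p^*)$. A \emph{test} is a statistic that returns $1$ (reject) or $0$. In our own test a query at $x$ returns only $p^*(x)$. In the lower bounds it also returns all derivatives of $p^*$ at $x$, and computation between queries is free.

A test is \emph{valid at level $\alpha$} if, for every unnormalised density, it rejects with probability at most $\alpha$ when the data are drawn from $P^n$. A statistic is \emph{centred} on a class $\calM$ of unnormalised densities if
\[
  \bbE_{P^n}[h(x_1,\dots,x_n;p^*)]=0\qquad\text{for every }p^*\in\calM.
\]

Stein's method produces centred statistics. Let $\calA_pf=\langle s_p,f\rangle+\nabla\cdot f$, and let $\calF$ be the unit ball of $\mathcal H^d$, where $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $k$. The KSD, and its perturbed version for a set $\calS=\{\calK_1,\dots,\calK_S\}$ of $P$-invariant kernels, are
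\[
  \ksd(Q,P)=\sup_{f\in\calF}\bbE_Q[\calA_pf],\qquad
  \ksd(Q,P;\calS)=\sum_{s=1}^S\ksd(\calK_sQ,P).
\]
Under standard integrability conditions, $\ksd(Q,P)^2=\bbE_{x,x'\sim Q}[u_P(x,x')]$ for the \emph{Stein kernel} $u_P$. The tests of \citet{liu2023} evaluate $u_P$ at perturbed observations and sum over $s$. This is a centred statistic whose mean under $Q$ is $\sum_s\ksd(\calK_sQ,P)^2$.

Tests of \emph{exact size}, whose null rejection probability equals $\alpha$ for every target, give a second example, namely $h=\mathbf 1\{\text{reject}\}-\alpha$. They include the Markov chain tests of \citet{besag1989} with random tie-breaking, for any choice of statistic and chain.

\section{Limitations of Perturbation}\label{sec:perturbation}

A \emph{jump} is a Markov kernel $\Gamma$ that sends $x$ to a proposal $y$ and a ratio $\varrho>0$, such that
\[
  \iint F(x,y,\varrho)\,\Gamma(x;dy,d\varrho)\,dx=\iint \varrho\,F(y,x,1/\varrho)\,\Gamma(x;dy,d\varrho)\,dx
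  \qquad\text{for all }F\ge0 .
\]
For any target, accepting $y$ with probability $\min\{1,\varrho\,p^*(y)/p^*(x)\}$ gives a $P$-reversible kernel. This is the general Metropolis--Hastings scheme \citep{green1995,tierney1998}. It includes the inter-modal proposals of \citet{liu2023}, for which $\varrho$ is a Jacobian.

A \emph{perturbation test} with $m$ transitions is specified by jumps $\Gamma_1,\dots,\Gamma_m$, indices $i_j<n+j$, and a decision rule. For $j=1,\dots,m$ it draws $x_{n+j}\sim\calK_j(x_{i_j},\cdot)$, where $\calK_j$ is the Metropolis--Hastings kernel of $\Gamma_j$. It then decides from the states $x_1,\dots,x_{n+m}$ and the values and derivatives of $p^*$ at these states. The jumps and the rule may be tailored to $P$ in any way, for instance through its modes and Hessians. They are held fixed when the level is checked for other targets, so validity may not depend on the tailoring being accurate.

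For a kernel $\calK$, let
\[
  \bar\calK_t=\frac1t\sum_{j=0}^{t-1}\Big(\frac{\mathrm{Id}+\calK}{2}\Big)^{j},
\]
which runs the lazy chain for a uniformly random number of steps. The next result (proved in Appendix~\ref{app:sampler}) turns a test into a sampler.

\begin{theorem}[Perturbation tests are samplers]\label{thm:sampler}
Let $P$ have a positive $C^1$ density, and let $\rho\le1$ be an integral probability metric. Suppose that a perturbation test with $m$ transitions has level $\alpha$ for every positive $C^1$ target. Suppose also that, for the target $P$, it has power at least $\alpha+\beta$ against every $P_A$ with $\rho(P_A,P)>\varepsilon$, where $\beta>0$. Let $\calK=m^{-1}\sum_j\calK_j$. If $\KL(Q_0\|P)\le D$, then
\[
  \rho(\bar\calK_tQ_0,P)\le\varepsilon+\frac m\beta\sqrt{\frac{2D}{t}} .
\]
\end{theorem}

Bootstrap KSD tests control the level only asymptotically, so Theorem~\ref{thm:sampler} does not apply to them literally. For them we argue with the discrepancy itself (Appendix~\ref{app:ksd}).

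\begin{proposition}\label{prop:ksd}
Suppose that $\|s_p\|\le B$ and that $s_p$ is $B^2$-Lipschitz, with $B\ge1$. Suppose that $|f_i|,|\partial_if_i|,|\partial_i^2f_i|\le1$ for all $f\in\calF$ and all $i$. Let $\calS=\{\calK_1,\dots,\calK_S\}$ consist of $P$-reversible kernels, and let $\KL(Q_0\|P)\le D$ with $0<D\le t$. Let $\calK_0$ be the Metropolis kernel that proposes a step of $\pm\sigma$ in a uniformly chosen coordinate, where $\sigma=(D/t)^{1/4}/B$. If $\calK$ is the average of $\calK_0,\dots,\calK_S$, then
\[
  \ksd(\bar\calK_tQ_0,P;\calS)=O\big(S^2dB\,(D/t)^{1/4}\big).
\]
\end{proposition}

The condition on $\calF$ holds for the inverse multiquadric kernel $(1+\|x-x'\|^2/\lambda)^{-1/2}$ with $\lambda\ge3$. Thus a short run of the chain has small perturbed KSD however multi-modal the target is. Either that run is close to $P$, or the discrepancy is blind to it.

In the other direction, KSD can exploit all the movement that a chain provides. Let $k(x,x')=\bbE_\omega\cos\langle\omega,x-x'\rangle$ with $\omega\ne0$ almost surely, and let $\MMD$ be the associated discrepancy \citep{gretton2012}. Let $\ksd_\omega$ denote the KSD for the kernel
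\[
  k(x,x')+\|\omega\|^{-2}\big(1+\cos\langle\omega,x-x'\rangle\big).
\]
A \emph{thinning} of $\calK$ draws $y\sim\calK(x,\cdot)$ and moves there with a probability that is symmetric in $(x,y)$. Thinning preserves reversibility.

\begin{proposition}\label{prop:converse}
Let $\calK$ be $P$-reversible. For each $\omega$ there is an explicit set $\calS_\omega$ of twelve thinnings of $\calK$, depending only on $\omega$ and $s_p$, such that
\[
  \big(2\,\bbE_\omega[\ksd_\omega(Q,P;\calS_\omega)^2]\big)^{1/2}\ \ge\ \MMD(Q,P)-\MMD(\calK Q,P)
\]
for every $Q$ such that $\|s_p\|$ is integrable under $Q$ and $\calK Q$.
\end{proposition}

The proof is in Appendix~\ref{app:converse}. One may take $\calK$ to be the kernel $\bar\calK_t$ of Theorem~\ref{thm:sampler}, with $\rho=\MMD/2$. Hence, if any perturbation test avoids blindness, so does a perturbed KSD with the same jumps and a number of steps polynomial in $m$, $1/\beta$, $1/\varepsilon$ and $\KL(Q\|P)$.

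\section{Testing without Sampling}\label{sec:main}

\subsection{Main Result}

Our targets are mixtures with one component at each corner of a cube. Let $\psi$ be the probability density proportional to $e^{-\|x\|^2/2}\chi(\|x\|/d)$, where $\chi$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. This is a standard Gaussian cut off far in its tail. Put $\Delta=5d$. Let $\nu_1$ be a fixed smooth positive density on $\bbR$ that has bounded logarithmic derivative and equals $1/4$ on $[-1/2,3/2]$, and put $\nu(x)=\Delta^{-d}\prod_i\nu_1(x_i/\Delta)$. The class $\calM_d$ consists of the smooth positive functions
\begin{equation}\label{eq:class}
  p^*(x)=2^{-3d}\nu(x)+\sum_{v\in\{0,1\}^d}w(v)\,\psi(x-\Delta v),\qquad 0\le w(v)\le2^{3d}.
\end{equation}
The component centred at $\mu$ is supported inside the cube $C_\mu=\mu+[-\Delta/2,\Delta/2)^d$.

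\begin{theorem}[Exponential separation]\label{thm:main}
For all sufficiently large $d$, every member of $\calM_d$ satisfies $\|s_p\|\le3d$, and there is a distribution $\Pi$ over pairs $(p^*,Q)$ with the following properties. The target $p^*$ lies in $\calM_d$, satisfies $\KL(\psi\|P)\le3d$, and has a \emph{dominant component} $\psi(\cdot-\mu)$ with $\TV(P,\psi(\cdot-\mu))\le2^{-d}$. The candidate $Q$ is a mixture of the other components of $P$. Furthermore:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{Testing is easy.} Let $\varphi$ be any level-$\alpha$ test of the simple null $\psi$ from $n$ observations, and let $\gamma\in(0,1)$ satisfy $n/\gamma\le2^{d/2}$. There is a test with $O(d^2n^5/\gamma^4)$ queries that is valid at level $\alpha+\gamma$ for every unnormalised density on $\bbR^d$. For every target in the support of $\Pi$, it rejects whenever some $x_i\notin C_\mu$ or $\varphi(x_1-\mu,\dots,x_n-\mu)=1$.
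\item \emph{Sampling is hard.} Any algorithm with at most $2^{d/100}$ queries and at most $2^{d/100}$ draws from $Q$ outputs a point of $C_\mu$ with probability at most $2^{-d/50}$, on average over $\Pi$.
\item \emph{Centred statistics are blind.} If $h$ is centred on $\calM_d$, satisfies $|h|\le1$ on that class, and has $n,T\le2^{d/100}$, then
\[
  \bbE_\Pi\big|\bbE_{Q^n}[h(x_1,\dots,x_n;p^*)]\big|\le2^{-d/50}.
\]
\end{enumerate}
\end{theorem}

The three parts are proved in Appendices~\ref{app:test}--\ref{app:blind}. Part (i) compares the two tests on each data set, so it gives at least the power of $\varphi$ against every alternative. Since $2^d$ queries determine any member of $\calM_d$, the query bounds in (ii) and (iii) are optimal up to the constant in the exponent.

\begin{remark}
Take $n=1$, $\varphi\equiv0$ and $\gamma=0.05$ in (i). The resulting test rejects $Q$ with probability one, from one observation and $O(d^2)$ queries. By (iii), every test of exact size $\alpha$ with $n,T\le2^{d/100}$ has average power at most $\alpha+2^{-d/50}$ against the same $Q$. Likewise, if a centred Stein kernel is bounded by $B$ on $\calM_d$, then its squared KSD is at most $B\,2^{-d/50}$ on average. The statistic may search for modes, train proposals on part of the data, and use any Stein operator that it can compute within its budget.
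\end{remark}

\begin{remark}
Two features of the theorem exclude trivial separations. If validity were required only on the support of $\Pi$, a test could simply reject wherever $p^*$ is small. If $\KL(\psi\|P)$ could be exponentially large, one could use an exponentially long path of modes with geometrically increasing weights. Here $D\le3d$, so Theorem~\ref{thm:sampler} and (ii) imply that no perturbation test of polynomial total cost has property (i), even a conservative one.
\end{remark}

\begin{remark}[Many modes are necessary]
Suppose that $p^*\in\calM_d$ has $M$ components and $w(0)\ge1$. Suppose that a valid test with $T$ queries has power at least $\alpha+\beta$ against every reweighting that omits the dominant component, with $\beta\ge2n2^{-3d}$. Then $O(MT/\beta)$ queries find $\mu$ in expectation. Indeed, run the test on data simulated from the components found so far, with their true relative weights. If all other components were deleted from $p^*$, the test would reject with probability at most $\alpha+n2^{-3d}$. It therefore queries a new component with probability at least $\beta/2$. In our family $M\le2^d$, so by (ii) an overhead polynomial in $M$ cannot be avoided.
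\end{remark}

\subsection{Flagging a Single Observation}\label{sec:flag}

The test looks for evidence that an observation lies in a set of small $P$-probability. We define this evidence for an arbitrary $p^*$. Put $L=\lfloor d/20\rfloor$ and $b=18L$, and call the elements of $\{0,1\}^b$ \emph{addresses}. Fix an efficiently computable injection $e$ from $\{0,1\}^b\times[8]$ into the non-zero elements of the field $\mathbb F$ of order $2^{b+4}$. Define the \emph{codewords}
\[
  \kappa(a,i)=\big(e(a,i),\,e(a,i)^2,\dots,e(a,i)^{2b}\big)\in\mathbb F^{2b}.
\]

Write a corner of the cube as $v=(a,j)$, where $a$ is an address and $0\le j<2^{d-b}$ is given in binary. Let $J=2\{2b(b+4)+16b\}$, which is $O(d^2)$ and is less than $2^{d-b}$ for large $d$. Fix an \emph{offset} $\xi\in C_0$. The \emph{weight} of the address $a$ is
\[
  W_\xi(a)=\sum_{j<J}p^*(\Delta(a,j)+\xi).
\]
Its \emph{record} is the string of $J/2$ bits
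\[
  \mathbf 1\{p^*(\Delta(a,2j+1)+\xi)>p^*(\Delta(a,2j)+\xi)\},\qquad 0\le j<J/2 .
\]
We parse the record as a \emph{label} $\lambda(a)\in\mathbb F^{2b}$ followed by eight pairs of addresses $(a_{i,0},a_{i,1})$. These sixteen addresses are the \emph{children} of $a$.

Call $a$ \emph{light} if $W_\xi(a_{1,0})\ge2^{2b}W_\xi(a)$. Call $a$ \emph{consistent} if each of its children has weight at least $W_\xi(a)/2$ and
\begin{equation}\label{eq:check}
  \lambda(a_{i,0})+\lambda(a_{i,1})=\kappa(a,i),\qquad i\in[8].
\end{equation}
The following inequality takes the place of the Stein identity. It holds for every $p^*$ and every offset. We write $W_\xi(F)=\sum_{a\in F}W_\xi(a)$.

\begin{lemma}[Expansion]\label{lem:expansion}
If $F$ is a set of consistent addresses and $G$ contains all their children, then $W_\xi(F)\le W_\xi(G)/2$.
\end{lemma}

To amplify the factor $1/2$, let $G_0(\xi)$ be the set of all addresses. For $r\ge1$, let $G_r(\xi)$ consist of the light addresses, together with the consistent addresses whose children all lie in $G_{r-1}(\xi)$. Deciding membership takes $O(J16^r)$ queries. We \emph{flag} a point $x$ at depth $r$ if either of the following holds.
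\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item For a fresh draw $y\sim\psi$, we have $\nu(x)\,p^*(y)\ge2^d\,p^*(x)\,\psi(y)$.
\item We have $x=\Delta(a,j)+\xi$ with $\xi\in C_0$, $j<J$ and $a\in G_r(\xi)$.
\end{enumerate}

\begin{proposition}\label{prop:flag}
For every unnormalised density, a draw from $P$ is flagged at depth $r$ with probability at most $2^{-r}+2^{2-b}$.
\end{proposition}

Lemma~\ref{lem:expansion} and Proposition~\ref{prop:flag} are proved in Appendix~\ref{app:flag}.

\subsection{GOF Testing with Flags}

Algorithm~\ref{alg:test} is the test of Theorem~\ref{thm:main}(i). It rejects if any observation is flagged. Otherwise it applies $\varphi$ inside the cube that contains the data. A comparison of density ratios keeps this second step valid when the target is not proportional to $\psi$ on that cube. Apart from running $\varphi$, the running time is polynomial in $d$, $n$ and $1/\gamma$.

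\begin{algorithm}[t]
\caption{Goodness-of-Fit Test with Flags.}\label{alg:test}
\begin{algorithmic}[1]
\STATE \textbf{Input:} queries to $p^*$, observations $x_1,\dots,x_n$, a test $\varphi$ of the null $\psi$, and $\gamma\in(0,1)$.
\STATE Set $r=\lceil\log_2(4n/\gamma)\rceil$. If some $x_i$ is flagged at depth $r$, reject and stop.
\STATE Look for $v\in\{0,1\}^d$ such that $\xi_i:=x_i-\Delta v$ has $\psi(\xi_i)>0$ for all $i$. If there is none, accept and stop.
\STATE Draw $\zeta_1,\dots,\zeta_n\sim\psi$ independently, and put $R_v(\xi)=p^*(\Delta v+\xi)/\psi(\xi)$.
\STATE Reject if $\varphi(\xi_1,\dots,\xi_n)=1$ and $\prod_iR_v(\xi_i)\le(1+\gamma/2)\prod_iR_v(\zeta_i)$. Otherwise accept.
\end{algorithmic}
\end{algorithm}

\section{A Family of Multi-Modal Targets}\label{sec:family}

We build a random directed graph, whose vertices we call \emph{cells}, and write it into the mixing weights.

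\subsection{Constructing the Targets}

\paragraph{Locks}
A \emph{lock} has levels $0,\dots,L$, and level $\ell$ contains $2^L8^\ell$ cells. Each cell of level $\ell<L$ has eight \emph{ascending} children in level $\ell+1$, and each cell of level $\ell+1$ has exactly one parent. Each cell of level $\ell<L$ also has eight \emph{reset} children, drawn independently and uniformly from level $0$. Its $i$-th pair of children consists of its $i$-th ascending child and its $i$-th reset child, in an order chosen by a fair coin. One fixed cell of level $0$ is the \emph{entrance} of the lock.

\paragraph{Sources}
There are further cells called \emph{sources}, numbered $0,\dots,2^L$. Each source has sixteen locks of its own, all independent. Its children are their entrances, grouped in eight pairs. No cell has a source as a child. Let $N$ be the total number of cells plus one, so that $N\le2^{5L+6}$.

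\paragraph{Addresses and labels}
Source $0$ has address $0$. Every other cell has an independent uniform address, and we draw one more independent uniform address $a^*$. Sources have label $0$. Cells of level $0$ have independent uniform labels in $\mathbb F^{2b}$, except for the second entrance in each pair of a source. The labels of these entrances and of all ascending children are then determined by \eqref{eq:check}. The record of a cell lists its label and the addresses of its children. In the record of a cell of level $L$, all sixteen addresses equal $a^*$.

\paragraph{Mixing weights}
Let $\mathcal E$ be the event that the $N$ addresses are distinct. Its complement has probability at most $N^22^{-b}=O(2^{-8L})$. On $\mathcal E$ we define $p^*$ by \eqref{eq:class} with the following weights. If a cell has address $a$, then $(w(a,2j),w(a,2j+1))$ is $(1,2)$ when bit $j$ of its record is $1$, and $(2,1)$ otherwise. We put $w(a^*,0)=2^{3d}$ and $\mu=\Delta(a^*,0)$. All other weights are zero.

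The components of each cell $c$ have total weight $3J/2$. Let $Q_c$ be their normalised mixture, and let $Q$ be the average of $Q_s$ over the sources $s=1,\dots,2^L$. We define $\Pi$ as the law of $(p^*,Q)$ conditioned on $\mathcal E$.

\subsection{Understanding the Separation}

Every cell is either consistent or light. This gives the test its power (Appendix~\ref{app:test}).

\begin{proposition}\label{prop:complete}
Let $p^*$ be in the support of $\Pi$. At any depth, a point $x$ that is not flagged satisfies $\psi(x-\mu)>0$ and
\[
  p^*(x)\le(1-2^{-2d})^{-1}\,2^{3d}\,\psi(x-\mu).
\]
\end{proposition}

The test verifies that the children of a set of cells carry more mass than the set itself. It does not learn which children are responsible. A sampler needs exactly that information, because it must choose the ascending child $L$ times in a row to reach $a^*$. Condition \eqref{eq:check} is symmetric in the two members of a pair, and level $0$ is too large for a return to it to be noticed.

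To state this precisely, let an \emph{address query} return the record of the cell at a given address, or report that the address is empty or equals $a^*$. The supports of the components are a positive distance apart, so one address query determines $p^*$ near any given point.

\begin{proposition}\label{prop:hiding}
Suppose that an algorithm is given the addresses of source $0$ and of a fixed set of at most $2^{L/4}$ other sources, and makes at most $3\cdot2^{L/4}$ address queries. Under $\Pi$, it queries $a^*$ with probability $O(2^{-L/2})$.
\end{proposition}

The proof is in Appendix~\ref{app:hiding}. Centred statistics fail for a different reason. Take $n=1$, delete the dominant component, and compare the resulting target with the one in which a source is also deleted. The statistic has mean zero under both. A non-zero mean on the source must therefore be cancelled by a change in the statistic on other cells, so the statistic must sometimes find the source when started from those cells. But the address of a source can be recovered only from two labels held in separate locks, and a run started elsewhere almost never sees both. An inequality needs no such cancellation. Appendix~\ref{app:blind} extends this argument to exponentially many observations.

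\section{Related Work}\label{sec:related}

\paragraph{Blindness and perturbation}
The closest work is that of \citet{liu2023}, who introduced the perturbed KSD and gave numerical evidence for its power. Earlier accounts of blindness concern statistics based on the score \citep{gorham2019,wenliang2020}. Theorem~\ref{thm:main}(iii) allows arbitrary adaptive queries and uses only the mean-zero property. For parameter estimation, \citet{koehler2023} and \citet{qin2024} relate the efficiency of score matching to isoperimetry and mixing. Section~\ref{sec:perturbation} is a counterpart for testing.

\paragraph{Markov chain tests}
Tests that remain valid without mixing go back to \citet{besag1989}; see also \citet{chikina2017}, \citet{barber2026} and \citet{dombowsky2026}. Theorem~\ref{thm:sampler} concerns the power of such tests. Its proof combines two known ideas. One is that a chain quickly becomes locally stationary because its relative entropy can decrease only by a bounded amount \citep{balasubramanian2022,liu2024}. The other is the use of level sets in conductance bounds \citep{lovasz1993}.

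\paragraph{Complexity of testing and sampling}
Identity testing is computationally hard for several spin systems \citep{bezakova2020,blanca2021}. With conditional access to $Q$, it is tractable when $P$ satisfies approximate tensorisation of entropy \citep{blanca2023}, and conditional access is also used to test samplers \citep{meel2020}. Our test receives only independent draws from $Q$. Exponential query lower bounds for multi-modal sampling are known \citep{ge2018,he2025}. What is new in Theorem~\ref{thm:main}(ii) is that the bound holds for targets on which a universally valid test succeeds.

\paragraph{Ingredients of the construction}
The codewords are the parity-check columns of \citet{bose1960}, and viewing pairs of addresses as edges of a sparse graph is familiar from cuckoo hashing \citep{pagh2004}. Rule (F1) multiplies the importance sampling and reciprocal importance sampling estimators \citep{gelfand1994}, in the spirit of \citet{grosse2015}. Hiding a graph behind random names and coupling its exploration with a tree follows \citet{goldreich2002} and \citet{childs2003}. Reset edges are a classical obstacle to exploration \citep{koenig1993}. The cancellation of alternating sums over decision trees is as in \citet{rivest1976}.

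\section{Discussion and Conclusion}\label{sec:discussion}

A universally valid GOF test can be free of blindness on targets that cannot be sampled in subexponential time. Perturbation cannot achieve this, since a perturbation test that detects missing mass is itself a sampler. On our family the obstacle is more general: it is the requirement that a statistic have a known mean under every null. One-sided inequalities can certify misfit that no efficiently computable identity reveals.

\subsection{Limitations and Future Work}

The separation is a worst-case statement in the query model. The targets encode a combinatorial structure in their weights, the constants are not optimised, and Algorithm~\ref{alg:test} is not proposed for practical use. It would be valuable to know whether inequalities that hold for all densities, such as the entropy power inequality, yield useful tests for natural models.

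Theorem~\ref{thm:sampler} does not cover tests that use density values at rejected proposals or that train their jumps on the data. Theorem~\ref{thm:main}(iii) covers such procedures when they are centred, but only on our family. We do not know whether every centred statistic that avoids blindness on a class of targets yields a sampler for that class with polynomial overhead.

\appendix

\section{Proof of Theorem~\ref{thm:sampler}}\label{app:sampler}

For a $P$-reversible kernel $\calK$, the measure $\pi(dx,dy)=P(dx)\calK(x,dy)$ is symmetric. For a set $A$ with $P(A)>0$, and a distribution $Q$ with $q=dQ/dP$, define
\[
  \Phi_\calK(A)=\frac{\pi(A\times A^c)}{P(A)},\qquad
  \calI_\calK(Q)=\frac12\int|q(x)-q(y)|\,\pi(dx,dy).
\]
Both quantities are linear in $\calK$, and $\calI_\calK$ is convex in $Q$. The first lemma is a discrete-time form of the argument in \citet{liu2024}.

\begin{lemma}\label{lem:entropy}
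If $\KL(Q_0\|P)\le D$, then $\calI_\calK(\bar\calK_tQ_0)\le\sqrt{2D/t}$.
\end{lemma}

\begin{proof}
Let $\KL(Q\|P)<\infty$ and $Q'=(Q+\calK Q)/2$. Put $\pi_1=q(x)\pi$, $\pi_2=q(y)\pi$ and $\bar\pi=(\pi_1+\pi_2)/2$. The first marginals of $\bar\pi$ and $\pi$ are $Q'$ and $P$, so $\KL(Q'\|P)\le\KL(\bar\pi\|\pi)$. Also $\KL(\pi_i\|\pi)=\KL(Q\|P)$ for $i=1,2$. Hence
\[
  \KL(Q\|P)-\KL(Q'\|P)\ge\tfrac12\KL(\pi_1\|\bar\pi)+\tfrac12\KL(\pi_2\|\bar\pi)\ge\tfrac12\calI_\calK(Q)^2,
\]
by Pinsker's inequality and $\TV(\pi_i,\bar\pi)=\calI_\calK(Q)/2$. Summing along the lazy chain $Q_0,Q_1,\dots$ gives $\sum_{j<t}\calI_\calK(Q_j)^2\le2D$. Convexity and the Cauchy--Schwarz inequality complete the proof.
\end{proof}

\begin{lemma}\label{lem:conductance}
In the setting of Theorem~\ref{thm:sampler}, the power against $P_A$ is at most $\alpha+m\,\Phi_\calK(A)$.
\end{lemma}

\begin{proof}
Both sides are continuous under approximation of $A$ in $P$-measure, so we may assume that $A$ is compact. Let $g:\bbR^d\to(0,1]$ be smooth and equal to $1$ near $A$, and let $P'$ have unnormalised density $gp^*$. We can choose $g$ so that $\TV(P',P_A)$ is arbitrarily small.

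Run the test for the targets $p^*$ and $gp^*$ on the same data from $P_A^n$, with the same proposals and the same uniform variables for acceptance. From a state in $A$, a proposal rejected under $p^*$ is rejected under $gp^*$. A proposal in $A$ that is accepted under $p^*$ is accepted under $gp^*$. The two decisions therefore agree unless some transition of the first run goes from $A$ to $A^c$.

By invariance, each state of the first run has a law bounded by $P/P(A)$. So transition $j$ goes from $A$ to $A^c$ with probability at most $\Phi_{\calK_j}(A)$, and these bounds sum to $m\,\Phi_\calK(A)$. The second run rejects with probability at most $\alpha+n\TV(P',P_A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Let $Q=\bar\calK_tQ_0$, $q=dQ/dP$ and $A_u=\{q>u\}$. The measure $P(A_u)\,du$ is a probability measure on $(0,\infty)$, and
\[
  Q=\int_0^\infty P_{A_u}\,P(A_u)\,du,\qquad
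  \calI_\calK(Q)=\int_0^\infty\Phi_\calK(A_u)\,P(A_u)\,du .
\]
By Lemma~\ref{lem:conductance}, $\rho(P_A,P)>\varepsilon$ implies $\Phi_\calK(A)\ge\beta/m$. Since $\rho\le1$, every $A$ satisfies $\rho(P_A,P)\le\varepsilon+(m/\beta)\Phi_\calK(A)$. Convexity of $\rho$ gives $\rho(Q,P)\le\varepsilon+(m/\beta)\calI_\calK(Q)$, and Lemma~\ref{lem:entropy} applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:ksd}}\label{app:ksd}

Let $Q=\bar\calK_tQ_0$. If $F(x,y)=-F(y,x)$, then reversibility gives, for $0\le s\le S$,
\begin{equation}\label{eq:flow}
  \Big|\iint F(x,y)\,\calK_s(x,dy)\,Q(dx)\Big|\le\|F\|_\infty\,\calI_{\calK_s}(Q).
\end{equation}
Fix $f\in\calF$, and let $e_1,\dots,e_d$ be the coordinate vectors. Put $F(x,x\pm\sigma e_i)=\pm f_i(x\pm\sigma e_i/2)$, and $F=0$ elsewhere. This function is antisymmetric and bounded by $1$.

We have $\sigma B\le1$ and $\log\{p(x\pm\sigma e_i)/p(x)\}=\pm\sigma s_{p,i}(x)+O(\sigma^2B^2)$. The acceptance probabilities $a_\pm$ of these two moves thus satisfy
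\[
  a_+-a_-=\sigma s_{p,i}(x)+O(\sigma^2B^2),\qquad a_++a_-=2+O(\sigma B).
\]
Expanding $f_i$ to first order and averaging over the $2d$ proposals yields
\[
  \int F(x,y)\,\calK_0(x,dy)=\frac{\sigma}{2d}\,\calA_pf(x)+O(\sigma^2B^2).
\]
By \eqref{eq:flow}, $\ksd(Q,P)\le2d\,\calI_{\calK_0}(Q)/\sigma+O(d\sigma B^2)$.

Next, $|\calA_pf|\le2dB$. Applying \eqref{eq:flow} to $F(x,y)=\calA_pf(y)-\calA_pf(x)$ gives
\[
  \ksd(\calK_sQ,P)\le\ksd(Q,P)+4dB\,\calI_{\calK_s}(Q).
\]
Finally, $\sum_{s=0}^S\calI_{\calK_s}(Q)\le(S+1)\sqrt{2D/t}$ by linearity and Lemma~\ref{lem:entropy}. Summing over $s$ and inserting the value of $\sigma$ proves the claim. \qed

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

Write $z(x)=e^{\mathrm i\langle\omega,x\rangle}$. Multiply the vector $\omega/\|\omega\|^2$ by $1$, $\cos\langle\omega,x\rangle$ and $\sin\langle\omega,x\rangle$. The three resulting vector fields lie in the unit ball that defines $\ksd_\omega$. Their images $g_0,g_1,g_2$ under $\calA_p$ satisfy
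\[
  g_0=\langle\omega,s_p\rangle/\|\omega\|^2,\qquad g_1+\mathrm ig_2=z\,(g_0+\mathrm i).
\]
For any function $u$ write $\delta u=u(y)-u(x)$, and let $g=(g_0,g_1,g_2)$. Then
\[
  (g_0(x)+\mathrm i)\,\delta z=\delta g_1+\mathrm i\,\delta g_2-z(y)\,\delta g_0,
\]
so $|\delta z|\le\sqrt2\,\|\delta g\|$. Define
\[
  c_l(x,y)=\frac{\delta z\;\delta g_l}{\sqrt2\,\|\delta g\|^2},\qquad l=0,1,2,
\]
with $c_l=0$ where $\delta g=0$. Each $c_l$ is symmetric, $|c_l|\le1$, and $\sum_lc_l\,\delta g_l=\delta z/\sqrt2$. Let $\calS_\omega$ consist of the thinnings of $\calK$ by the positive and negative parts of $\mathrm{Re}\,c_l$ and $\mathrm{Im}\,c_l$.

Let $x\sim Q$ and $y\sim\calK(x,\cdot)$. The thinning $\calK^a$ by a function $a$ satisfies $\bbE_{\calK^aQ}[g_l]=\bbE_Q[g_l]+\bbE[a\,\delta g_l]$. Subtracting the equation for a negative part from the one for the corresponding positive part removes $\bbE_Q[g_l]$. Therefore
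\[
  \frac{|\bbE\,\delta z|}{\sqrt2}\le\sum_{l}\Big(|\bbE[\mathrm{Re}\,c_l\,\delta g_l]|+|\bbE[\mathrm{Im}\,c_l\,\delta g_l]|\Big)\le\ksd_\omega(Q,P;\calS_\omega).
\]
The representation of $k$ gives $\bbE_\omega|\bbE\,\delta z|^2=\MMD(Q,\calK Q)^2$. The triangle inequality completes the proof. \qed

\section{Proofs of Lemma~\ref{lem:expansion} and Proposition~\ref{prop:flag}}\label{app:flag}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Let $F'$ be any set of consistent addresses, and let $Y$ be the set of their children. We first show that
\begin{equation}\label{eq:count}
  |F'|\le|Y|/4 .
\end{equation}
Form a multigraph on $Y$ with one edge $\{a_{i,0},a_{i,1}\}$ for each $(a,i)\in F'\times[8]$. Sum \eqref{eq:check} over the edges of a cycle. Each label appears twice, and $\mathbb F$ has characteristic two, so the codewords of the cycle sum to zero. By the Vandermonde determinant, any $2b$ distinct codewords are linearly independent. The multigraph therefore has no cycle of length at most $2b$. In particular it has no loops or parallel edges.

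Suppose that $8|F'|>2|Y|$. Repeatedly deleting vertices of degree at most two then leaves a non-empty subgraph of minimum degree at least three. From one of its vertices start at least $3\cdot2^{b-1}$ non-backtracking walks of length $b$. There are only $2^b$ addresses, so two of these walks have the same endpoint. Their union contains a cycle of length at most $2b$, a contradiction. This proves \eqref{eq:count}.

For $u>0$, the children of $\{a\in F:W_\xi(a)>u\}$ lie in $\{a\in G:W_\xi(a)>u/2\}$. By \eqref{eq:count},
\[
  W_\xi(F)=\int_0^\infty\big|\{a\in F:W_\xi(a)>u\}\big|\,du
  \le\frac14\int_0^\infty\big|\{a\in G:W_\xi(a)>u/2\}\big|\,du=\frac{W_\xi(G)}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flag}]
For independent $x\sim P$ and $y\sim\psi$, we have $\bbE[\nu(x)/p^*(x)]\le1/Z$ and $\bbE[p^*(y)/\psi(y)]\le Z$. By Markov's inequality, (F1) has probability at most $2^{-d}$.

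Let $\Omega_\xi=W_\xi(G_0(\xi))$. Each light address has weight at most $2^{-2b}\Omega_\xi$, so the light addresses have total weight at most $2^{-b}\Omega_\xi$. Lemma~\ref{lem:expansion} gives
\[
  W_\xi(G_r(\xi))\le2^{-b}\Omega_\xi+\tfrac12W_\xi(G_{r-1}(\xi)),
\]
and hence $W_\xi(G_r(\xi))\le(2^{-r}+2^{1-b})\Omega_\xi$. The cubes $C_{\Delta v}$ are disjoint. So the probability of (F2) equals $Z^{-1}\int_{C_0}W_\xi(G_r(\xi))\,d\xi$, and $\int_{C_0}\Omega_\xi\,d\xi\le Z$. Thus (F2) has probability at most $2^{-r}+2^{1-b}$. Since $d\ge b$, adding the two bounds proves the claim.
\end{proof}

\section{Proofs of Proposition~\ref{prop:complete} and Theorem~\ref{thm:main}(i)}\label{app:test}

From now on $d$ is sufficiently large. On all the cubes $C_{\Delta v}$ with $v\in\{0,1\}^d$, the first term of \eqref{eq:class} equals the constant $\eta:=2^{-3d}(20d)^{-d}$.

\subsection{Regularity of the Targets}

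The normalising constant of $\psi$ exceeds $1$, so $\|\nabla\psi\|\le2d\,\psi+O(e^{-d^2/2})$ on its support. We also have $2^{3d}e^{-d^2/2}=o(\eta)$ and $\|\nabla\log\nu\|=O(\sqrt d/\Delta)$. The components have disjoint supports, so $\|s_p\|\le3d$ throughout $\calM_d$.

Now let $p^*$ be in the support of $\Pi$. The terms of \eqref{eq:class} other than the dominant one have total mass at most $2^{d+1}+1$. Hence $\TV(P,\psi(\cdot-\mu))\le2^{-d}$ and $Z\le2^{3d+1}$. The corner $0$ belongs to source $0$, so $w(0)\ge1$ and $p^*\ge\psi$. This gives $\KL(\psi\|P)\le\log Z\le3d$.

\subsection{Proof of Proposition~\ref{prop:complete}}

Suppose that $x$ is not flagged. Since $p^*(y)\ge\psi(y)$, the failure of (F1) implies
\begin{equation}\label{eq:notbackground}
  2^{-3d}\nu(x)<2^{-2d}p^*(x).
\end{equation}
Thus $x=\Delta v+\xi$ with $w(v)>0$ and $\psi(\xi)>0$.

Suppose that $v=(a,j)$ belongs to a cell, so that $w(v)\le2$. Then \eqref{eq:notbackground} gives $\epsilon:=\eta/\psi(\xi)\le1$. For every corner $v'$,
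\[
  p^*(\Delta v'+\xi)=\psi(\xi)\,(w(v')+\epsilon).
\]
At offset $\xi$, the record of every cell is therefore read correctly. The addresses of all cells have the same weight, which is at most $3J\psi(\xi)$. The address $a^*$ has weight at least $2^{3d}\psi(\xi)\ge2^{2b}\cdot3J\psi(\xi)$. It follows that the cells of level $L$ are light, and that all other cells are consistent and have only cells as children. By induction on $r$, the address of every cell lies in $G_r(\xi)$. Then $x$ is flagged by (F2), a contradiction.

Hence $\Delta v=\mu$ and $p^*(x)=2^{3d}\psi(x-\mu)+\eta$. The stated bound now follows from \eqref{eq:notbackground}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

\paragraph{Cost}
We have $16^r\le(8n/\gamma)^4$. Algorithm~\ref{alg:test} thus makes $O(nJ16^r)=O(d^2n^5/\gamma^4)$ queries.

\paragraph{Level}
Let $p^*$ be any unnormalised density, and let the data be drawn from $P^n$. By Proposition~\ref{prop:flag}, some observation is flagged with probability at most $\gamma/4+n2^{2-b}\le\gamma/2$.

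Let $\xi_i$ and $\zeta_i$ be independent draws from $\psi$. By a change of measure, the last line of the algorithm rejects with probability at most
\begin{align*}
  &Z^{-n}\sum_v\bbE\Big[\varphi(\xi_1,\dots,\xi_n)\prod_iR_v(\xi_i)\;
     \mathbf 1\Big\{\prod_iR_v(\xi_i)\le(1+\gamma/2)\prod_iR_v(\zeta_i)\Big\}\Big]\\
  &\qquad\le(1+\gamma/2)\,\alpha\sum_v\big(Z^{-1}\bbE[R_v(\zeta_1)]\big)^n
  \le(1+\gamma/2)\,\alpha\sum_vP(C_{\Delta v})^n\le\alpha+\gamma/2 .
\end{align*}
The test is therefore valid at level $\alpha+\gamma$.

\paragraph{Power}
Let $p^*$ be in the support of $\Pi$, and suppose that no observation is flagged. By Proposition~\ref{prop:complete}, every $x_i$ lies in $C_\mu$, the algorithm finds $\Delta v=\mu$, and $R_v(\xi_i)\le(1-2^{-2d})^{-1}2^{3d}$. On the other hand, $R_v(\zeta_i)\ge2^{3d}$. Since $n/\gamma\le2^{d/2}$, we have $(1-2^{-2d})^{-n}\le1+\gamma/2$. The comparison of ratios thus succeeds, and the algorithm rejects whenever $\varphi$ does. \qed

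\section{Proofs of Proposition~\ref{prop:hiding} and Theorem~\ref{thm:main}(ii)}\label{app:hiding}

\begin{proof}[Proof of Proposition~\ref{prop:hiding}]
We work with the construction before conditioning on $\mathcal E$. Conditioning multiplies probabilities by at most two. We may fix the internal randomness of the algorithm. Let $T\le3\cdot2^{L/4}$ be its number of queries.

\paragraph{A restricted run}
Initially the given sources are \emph{known}. A query at the address of a known cell \emph{opens} that cell; if several known cells share the address, it opens the earliest. The algorithm receives the record of the cell and also the labels of its children, which become known. Every other query is answered with ``empty''. At most $K:=1+2^{L/4}+16T\le50\cdot2^{L/4}$ cells become known. We stop the run, before answering, if an opening produces
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
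\item a reset child that is already known or occurs twice in that opening, or
\item a child of level $L$.
\end{enumerate}

\paragraph{The answers do not reveal levels}
Draw each random variable of the construction only when it is first needed. Consider the first opening of a lock cell with address $a$, and suppose that the run is not stopped. The ascending children are new, because each has only one parent. The reset children are new, because (E1) has not occurred. In particular none of them is the entrance, which is already known. Their labels have not been used, since the labels of known cells depend only on the labels of known cells of level $0$ and on the addresses of opened cells.

The sixteen addresses are therefore independent and uniform. The labels in pair $i$ are $(\lambda_i,\lambda_i+\kappa(a,i))$, with $\lambda_1,\dots,\lambda_8$ independent and uniform. In characteristic two, this law is the same for both orders of the pair. It also does not depend on which new cells of level $0$ were drawn. Opening a source gives an answer with the same law.

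We may thus couple the restricted run, until it stops, with an ideal run in which every first opening is answered from this law. The ideal run explores a forest with at most $K$ nodes. The coins that order the pairs, and the uniform choices of reset children, are independent of that forest.

Given the forest, a specified reset child coincides with another specified reset child, or with the entrance, with probability at most $2^{-L}$. So (E1) has probability at most $K^22^{-L}$. A node lies in level $L$ only if the last $L$ edges leading to it are all ascending, which has probability at most $2^{-L}$. So (E2) has probability at most $K2^{-L}$.

\paragraph{Comparison with the true run}
The restricted run does not use the address of a cell before that cell becomes known, and it never uses $a^*$. The probability that some query equals $a^*$, or the address of a cell not yet known, is thus at most $NT2^{-b}$. If this does not happen, $\mathcal E$ holds and the run is not stopped, then the true run makes the same queries as the restricted run. In that case it does not query $a^*$. The total probability is $O(K^22^{-L}+NT2^{-b})=O(2^{-L/2})$.
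\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We have $2^{d/100}\le2^{L/4}$. The sources from which the draws come are chosen independently of the target, so we may condition on them and give their addresses to the algorithm. One address query per source then suffices to simulate the draws. Let the algorithm make one further query, at the address of the cube that contains its output. If the output lies in $C_\mu$, this query is $a^*$. By Proposition~\ref{prop:hiding}, that event has probability $O(2^{-L/2})$, which is at most $2^{-d/50}$ for large $d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(iii)}\label{app:blind}

We have $n,T\le2^{L/4}$, and we treat each query as an address query. Let $\bar h$ be the average of $h$ over its internal randomness.

\subsection{Reduction to a Fixed Set of Sources}

Take one draw from each of $Q_1,\dots,Q_n$, the distributions of sources $1,\dots,n$, and arrange the draws in a uniformly random order. For $g\in\calM_d$, let $H(g)$ be the mean of $h$ on these data when its queries are answered by $g$.

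A sample from $Q^n$ comes from $n$ distinct sources except with probability at most $n^22^{-L}$. The sources $1,\dots,2^L$ are exchangeable under $\Pi$. Hence
\[
  \bbE_\Pi\big|\bbE_{Q^n}[h]\big|\le\bbE_\Pi|H(p^*)|+2n^22^{-L}.
\]
For $V\subset[n]$, let $p_V^*\in\calM_d$ be obtained from $p^*$ by deleting the dominant component and the components of the sources in $V$. All locks are kept. The runs of $h$ on $p^*$ and $p_\emptyset^*$ agree unless $a^*$ is queried. By Proposition~\ref{prop:hiding},
\begin{equation}\label{eq:reduce}
  \bbE_\Pi\big|\bbE_{Q^n}[h]\big|\le\bbE_\Pi|H(p_\emptyset^*)|+O(2^{-L/2}).
\end{equation}

\subsection{An Alternating Sum of Null Identities}

We can write
\[
  \frac{2}{3J}\,p_V^*=Q_\star+\sum_{s\in[n]\setminus V}Q_s ,
\]
where $Q_\star$ is a multiple of $\nu$ plus the sum of $Q_c$ over all cells $c$ other than the sources $1,\dots,n$. The summands of $Q_\star$ have non-random masses, and its total mass is at most $N$.

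For $\tau:[n]\to[n]\cup\{\star\}$, let $Q_\tau=Q_{\tau(1)}\otimes\dots\otimes Q_{\tau(n)}$. Let $U(\tau)$ be the set of sources in $[n]$ that are not in the range of $\tau$. Since $h$ is centred at $p_V^*$,
\[
  \sum_{\tau:\,U(\tau)\supset V}\int\bar h(x;p_V^*)\,Q_\tau(dx)=0 .
\]
Multiply by $(-1)^{|V|}$ and sum over $V\subset[n]$. The maps with $U(\tau)=\emptyset$ are the permutations of $[n]$, so
\begin{equation}\label{eq:alternating}
  n!\,H(p_\emptyset^*)=-\sum_{\tau:\,U(\tau)\ne\emptyset}\ \int\sum_{V\subset U(\tau)}(-1)^{|V|}\,\bar h(x;p_V^*)\,Q_\tau(dx).
\end{equation}

Fix $\tau$, the data $x$ and the internal randomness, and write $U=U(\tau)$. As a function of $V\subset U$, the value $h(x;p_V^*)$ is computed by a decision tree. This tree reads the bit $\mathbf 1\{s\in V\}$ exactly when the run queries the address of $s$. The sets $V$ that reach a given leaf form a subcube, on which the signs cancel unless every bit has been read. Since $|h|\le1$,
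\begin{equation}\label{eq:tree}
  \Big|\sum_{V\subset U}(-1)^{|V|}h(x;p_V^*)\Big|
  \le\sum_{V\subset U}\mathbf 1\{\text{the run on }p_V^*\text{ queries the address of every }s\in U\}.
\end{equation}

\subsection{Finding Sources That Were Not Sampled}

Let $u=|U(\tau)|\ge1$. The range of $\tau$ contains $n-u$ sources, so at most $u$ coordinates of $\tau$ equal $\star$. For each such coordinate, fix one summand of $Q_\star$, either a cell or the multiple of $\nu$. Draw the data from the resulting product measure, normalised. No observation then comes from a source in $U$, and at most $u$ observations come from locks. Put $\theta=2NT2^{-b}$, which is less than $1$.

\begin{lemma}\label{lem:find}
For such data and any $V\subset U$, consider the event that $\mathcal E$ holds and the run on $p_V^*$ queries the address of every $s\in U$. In the unconditioned construction, this event has probability at most $\theta^{u/2}$.
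\end{lemma}

\begin{proof}
Call $s\in U$ \emph{exposed} if both locks in one of its pairs contain a sampled cell. Each exposed source accounts for at least two observations, and different sources have different locks. The set $U'$ of sources in $U$ that are not exposed thus has at least $u/2$ elements.

For each $s\in U'$ and each of its eight pairs, select a lock that contains no sampled cell. The \emph{secret} of $s$ consists of its address and all the random variables of these eight locks. Its \emph{hidden addresses} are its own address and the addresses of the cells in these locks. Reveal the whole construction except for the secrets. The data depend only on what has been revealed and on independent randomness.

The two entrance labels of a pair are uniform subject to \eqref{eq:check}. We may therefore draw the label of the unselected entrance first, uniformly and independently of all addresses, and let it determine the other. It follows that, given what has been revealed, all hidden addresses are independent and uniform.

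Now simulate the run. Call a query a \emph{hit} if it equals a hidden address of a source whose secret is still unrevealed. After a hit, reveal the secret of every such source. On $\mathcal E$, each query can then be answered correctly from revealed information; off $\mathcal E$, we resolve coincident addresses by any fixed rule. Given the history, the hidden addresses that remain unrevealed are independent and uniform over the addresses not yet queried. Each query is thus a hit with conditional probability at most $N/(2^b-T)\le2N2^{-b}$.

On $\mathcal E$, a hit reveals only one secret. To query the addresses of all sources in $U'$, the run therefore needs at least $j:=\lceil u/2\rceil$ hits. This has probability at most $\binom Tj(2N2^{-b})^j\le\theta^{u/2}$.
\end{proof}

\subsection{Conclusion of the Proof}

A map $\tau$ with $|U(\tau)|=u$ is determined by the set $U(\tau)$, by the first position of each of the other $n-u$ sources, and by its values at the remaining $u$ positions. The total mass of the measures $Q_\tau$ over all such maps is therefore at most
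\[
  \binom nu\frac{n!}{u!}\,(n+N)^u\le n!\binom nu(2N)^u .
\]
Take absolute values and expectations in \eqref{eq:alternating}. Expand each factor $Q_\star$ into its summands, and apply \eqref{eq:tree} and Lemma~\ref{lem:find}. Since $\mathcal E$ has probability at least $1/2$,
\[
  \bbE_\Pi|H(p_\emptyset^*)|\le2\sum_{u=1}^n\binom nu(2N)^u\,2^u\,\theta^{u/2}
  =2\big\{(1+4N\sqrt\theta)^n-1\big\}.
\]
With $N\le2^{5L+6}$, $b=18L$ and $n,T\le2^{L/4}$, we have $nN\sqrt\theta=O(2^{-9L/8})$. The right-hand side is thus $O(2^{-L})$. By \eqref{eq:reduce},
\[
  \bbE_\Pi\big|\bbE_{Q^n}[h]\big|=O(2^{-L/2}),
\]
which is at most $2^{-d/50}$ for all sufficiently large $d$. \qed

\end{document}
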